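# Relaxation beyond Lipschitz Convergence and a Rank-One Convex Lower Bound for Nonconvex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how far, within the Besov scale, the Lipschitz convergence in the relaxation of a multiple integral can be strengthened. The integrand is continuous and bounded below, and the admissible Lipschitz functions may be vector valued. If sequences must converge both in the Lipschitz sense and in $B^1_{p,q}$, $1\le p,q\le\infty$, then the infimum of the limiting energies is given by the integrand itself for $q\le\min\{p,2\}$, by its rank-one convex envelope for $2<q\le p$, and by its quasiconvex envelope for $q>p$. The main step is a lower bound for integrals of rank-one convex functions, which also characterizes laminates by their generating sequences. For scalar superlinear problems we show that there is no strongest topology in which convexification gives a relaxation, unless convexification leaves the functional unchanged.

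**Keywords** Multidimensional variational problem, relaxation, rank-one convexity, laminate, Zygmund norm

**MR(2020) Subject Classification** 49J45, 46E35, 26B25

## 1 Introduction

Let $I$ and $J\le I$ be real functions on a topological space. In the terminology of Hüsseinov [1], minimizing $J$ is a *relaxation* of minimizing $I$ when every point $x$ is the limit of a sequence along which $I$ tends to $J(x)$. A finer topology gives more information about minimizing sequences, and [1] proposes to work in the strongest topology available. Consider
$$J_f(x)=\int_\Omega f(t,x(t),\nabla x(t))\,dt .$$
For scalar $x$ and continuous superlinear $f$, it is proved in [1, Theorem 3.3] that the convexification $f^{**}$ gives a relaxation for the *Lipschitz convergence*, that is, uniform convergence with a common Lipschitz constant.

In this paper we ask how much further one can go. Lipschitz convergence implies convergence in Besov norms of smoothness less than one, while smoothness greater than one excludes oscillations of the gradient. The question therefore concerns the spaces $B^1_{p,q}$, among them the Zygmund class $B^1_{\infty,\infty}$.

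We answer it for all $1\le p,q\le\infty$ and for functions with any number of components. Let $f$ be continuous and bounded below. We show that the infimum of $\liminf J_f(x_k)$, over sequences that converge to $x$ in the Lipschitz sense and in $B^1_{p,q}$, equals $J_{f_{p,q}}(x)$, where
$$
f_{p,q}=\begin{cases} f, & q\le\min\{p,2\},\\ Rf, & 2<q\le p,\\ Qf, & q>p.\end{cases}\tag{1.1}
$$
Here $Rf$ and $Qf$ are the rank-one convex and quasiconvex envelopes in the gradient variable.

In the scalar case both envelopes equal $f^{**}$, and the theorem of [1] survives exactly when $q>\min\{p,2\}$. The middle line of (1.1) is our main result. It says that once convergence in the Zygmund norm is added to Lipschitz convergence, the criterion for lower semicontinuity changes from quasiconvexity to rank-one convexity.

For scalar relaxation we refer to Ekeland and Temam [2] and Marcellini and Sbordone [3]. Bertin and Huguet [4] recently obtained Lipschitz convergent recovery sequences for a much wider class of integrands than that of [1]. For vector functions, Morrey [5] identified quasiconvexity as the criterion for lower semicontinuity under Lipschitz convergence, and the corresponding relaxation theory is presented by Dacorogna [6]. Šverák [7] showed that rank-one convexity is strictly weaker, so the three lines of (1.1) are in general different.

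The measures dual to rank-one convex functions are the laminates. They were described as limits of successive rank-one splittings by Pedregal [8]; see also Müller and Šverák [9]. Closest to our lower bound is the theorem of Müller [10] that rank-one convexity suffices for gradients approaching the diagonal $2\times2$ matrices. We place no algebraic restriction on the gradients. Kristensen and Taheri [11] estimated the energy of perturbations whose gradients are small in BMO. Such gradients are also small in $L_2$, whereas those considered here can oscillate with fixed amplitude. To our knowledge, the middle line of (1.1) and the resulting description of laminates are new.

Several known ideas enter the proofs. That oscillations of small amplitude behave to second order like laminations is familiar from the work of Tartar [12]. Differentiating an integral along the heat flow was used by Volberg and Nazarov [13], and in the study of quasiconvexity by Bruno and Pasqualotto; see the account and further applications in [14]. Building a two-valued function from many small oscillations goes back to Kahane [15]. A related martingale argument for exponents greater than two appears in [16]. The first line of (1.1) is a standard embedding argument.

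The next section contains the lower bound. In the third section we construct the matching sequences and prove (1.1). The last section treats minimizing sequences and the question of a strongest topology.

## 2 A Lower Bound

Let $\mathbb M$ be the space of real $m\times n$ matrices with the Euclidean norm. A function $g:\mathbb M\to\mathbb R$ is *rank-one convex* if it is convex on every line whose direction has rank one. Such a function is continuous, and its mollifications are rank-one convex. If $g\in C^2$, then
$$D^2g(\zeta)[b\otimes\xi,b\otimes\xi]\ge0\qquad(\zeta\in\mathbb M,\ b\in\mathbb R^m,\ \xi\in\mathbb R^n).\tag{2.1}$$

For an open set $O\subset\mathbb R^n$ and a function $v:O\to\mathbb R^m$, put
$$\Delta_h^2v(t)=v(t+h)-2v(t)+v(t-h),\qquad O_h=\{t:[t-h,t+h]\subset O\}.$$
For $1\le p,q\le\infty$ define
$$d_j(v)=2^j\sup_{|h|\le2^{-j}}\|\Delta_h^2v\|_{L_p(O_h)},\qquad [v]_{p,q;O}=\big\|(d_j(v))_{j\ge0}\big\|_{\ell_q}.$$
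We omit $O$ when $O=\mathbb R^n$. In that case $\|v\|_p+[v]_{p,q}$ is the usual norm of $B^1_{p,q}$. The seminorm is nonincreasing in $q$. For functions supported in a fixed bounded set, Hölder's inequality gives
$$[v]_{p,q}\le C[v]_{\tilde p,q}\qquad(p\le\tilde p).\tag{2.2}$$

**Lemma 2.1** a) *Let $z\in C^2(\mathbb R^n;\mathbb R^m)$ and $N\ge1$ satisfy*
$$\|z\|_p\le\kappa/N,\qquad\|\nabla^2z\|_p\le\kappa N.\tag{2.3}$$
*Then $[z]_{p,q}\le10\kappa$.*

b) *Let $q<\infty$ and $[v]_{p,q}<\infty$. If $z_N$ satisfies (2.3) with a fixed $\kappa$ along a sequence $N\to\infty$, then*
$$\limsup_N\,[v+z_N]_{p,q}^q\le[v]_{p,q}^q+(10\kappa)^q.$$

c) *If $v_k\to0$ in the Lipschitz sense on $O$ and $[v_k]_{p,q;O}\to0$, then $[\chi v_k]_{p,q}\to0$ for every $\chi\in C_c^\infty(O)$.*

*Proof* a) We have $\|\Delta_h^2z\|_p\le\min\{4\|z\|_p,|h|^2\|\nabla^2z\|_p\}$. Hence
$$d_j(z)\le\kappa\min\{2^{j+2}/N,\ 2^{-j}N\},$$
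and these numbers sum to at most $10\kappa$.

b) The last estimate shows that $d_j(z_N)\to0$ for each fixed $j$. For every $l$, the upper limit is therefore at most
$$\sum_{j\le l}d_j(v)^q+\Big(10\kappa+\Big(\sum_{j>l}d_j(v)^q\Big)^{1/q}\Big)^q.$$
Let $l\to\infty$.

c) Choose $j_0\ge0$ with $2^{1-j_0}<\operatorname{dist}(\operatorname{supp}\chi,\partial O)$. For $|h|\le2^{-j_0}$, the function $\Delta_h^2(\chi v)$ vanishes outside $O_h$, and on $O_h$
$$\Delta_h^2(\chi v)=\chi\,\Delta_h^2v+v\,\Delta_h^2\chi+\sum_\pm\big(\chi(\cdot\pm h)-\chi\big)\big(v(\cdot\pm h)-v\big).$$
If $v$ is $L$-Lipschitz, then $|v(t\pm h)-v(t)|\le(2L|h|\,\|v\|_\infty)^{1/2}$. Thus
$$d_j(\chi v_k)\le Cd_j(v_k)+C2^{-j/2}\big(\|v_k\|_\infty+\|v_k\|_\infty^{1/2}\big)\qquad(j\ge j_0),$$
where $d_j(v_k)$ is computed on $O$. For $j<j_0$ we have $d_j(\chi v_k)\le C\|v_k\|_\infty$. The assertion follows. □

Now let $v:\mathbb R^n\to\mathbb R^m$ be Lipschitz with compact support. Let $G_s$ be the heat kernel, which acts on Fourier transforms as multiplication by $e^{-s|\xi|^2}$. Put
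$$U_s=G_s*\nabla v,\qquad H_p(v)=\big\|\sqrt s\,\nabla U_s(t)\big\|_{L_p(\mathbb R^n\times(0,\infty),\ dt\,ds/s)}.$$

**Lemma 2.2** *With constants independent of $v$,*
$$H_2(v)^2=\tfrac12\|\nabla v\|_2^2,\qquad H_\infty(v)\le C\|\nabla v\|_\infty,$$
$$H_p(v)\le C\big(\|v\|_p+[v]_{p,p}\big)\qquad(1\le p\le\infty).$$

*Proof* The identity follows from Plancherel's theorem and $\int_0^\infty|\xi|^2e^{-2s|\xi|^2}ds=\frac12$. The first inequality follows from $\|\nabla G_s\|_1=Cs^{-1/2}$.

The kernel $\partial_i\partial_lG_s$ is even and has integral zero, so
$$\partial_i\partial_lG_s*v=\frac12\int\partial_i\partial_lG_s(h)\,\Delta_h^2v\,dh.$$
The modulus $\omega(r)=\sup_{|h|\le r}\|\Delta_h^2v\|_p$ satisfies the usual inequality $\omega(\lambda r)\le(1+\lambda)^2\omega(r)$. Minkowski's inequality therefore gives
$$\|\sqrt s\,\nabla U_s\|_p\le C\,\omega(\sqrt s)/\sqrt s.$$
The right side is at most $Cd_j(v)$ for $2^{-j-1}<\sqrt s\le2^{-j}$, and at most $C\|v\|_p/\sqrt s$ for $s>1$. Taking the norm in $L_p(ds/s)$ completes the proof. □

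The following estimate measures how far a rank-one convex function can be from satisfying the quasiconvexity inequality.

**Theorem 2.3** *Let $g\in C^3(\mathbb M)$ be rank-one convex. Let $v$ be Lipschitz with compact support and $|\nabla v|\le L$, and put $K_i=\max_{|\zeta|\le L}\|D^ig(\zeta)\|$. Then for every $N\ge1$*
$$\int_{\mathbb R^n}\big(g(\nabla v)-g(0)\big)dt\ \ge\ -\,CK_2N^{-1/2}\|\nabla v\|_2^2-K_3N\,H_3(v)^3,\tag{2.4}$$
*where $C$ depends only on $n$.*

*Proof* Since $\int\nabla v=0$, we may subtract an affine function from $g$ and assume that $g(0)=0$ and $Dg(0)=0$. Then $|g(\zeta)-g(\zeta')|\le K_2(|\zeta|+|\zeta'|)|\zeta-\zeta'|$ on the ball of radius $L$.

The functions $U_s$ take values in this ball and belong to the Schwartz class. They tend in $L_2$ to $\nabla v$ as $s\to0$ and to zero as $s\to\infty$. Differentiating $\int g(U_s)dt$ in $s$ and integrating by parts, we obtain
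$$\int g(\nabla v)\,dt=\sum_{i=1}^n\int_0^\infty\!\!\int a_s(t)[\partial_iU_s,\partial_iU_s]\,dt\,ds,\qquad a_s=D^2g(U_s).\tag{2.5}$$
The integral converges absolutely by Lemma 2.2.

We first freeze the coefficients on balls of radius $r=N\sqrt s$. Fix a smooth real function $\rho$ supported in the unit ball with $\int\rho^2=1$, and put $\rho_y(t)=r^{-n/2}\rho((t-y)/r)$. Then
$$\int\rho_y(t)^2dy=1,\qquad\int|\nabla\rho_y(t)|^2dy=Cr^{-2}.$$
Write $X_{i,s,y}=\rho_y\,\partial_iU_s$, and let
$$T=\sum_i\int_0^\infty\!\!\iint a_s(y)[X_{i,s,y}(t),X_{i,s,y}(t)]\,dt\,dy\,ds.$$
We have $\|a_s(t)-a_s(y)\|\le K_3|U_s(t)-U_s(y)|$. Substituting $y=t-h$, we see that $T$ differs from (2.5) by at most
$$K_3\int_0^\infty\!\!\int\rho_0(h)^2\int|U_s(t)-U_s(t-h)|\,|\nabla U_s(t)|^2\,dt\,dh\,ds.$$
For $|h|\le r$ we have $\|U_s-U_s(\cdot-h)\|_3\le r\|\nabla U_s\|_3$. Hölder's inequality now gives
$$\Big|\int g(\nabla v)\,dt-T\Big|\le K_3N\int_0^\infty\sqrt s\,\|\nabla U_s\|_3^3\,ds=K_3NH_3(v)^3.\tag{2.6}$$

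We next show that $X_{i,s,y}$ is close to a gradient on average. We have $\partial_iU_s=\nabla w$ with $w=w_{i,s}=G_s*\partial_iv$. Write $w=w^-+w^+$, where $\widehat{w^-}$ is the restriction of $\hat w$ to $\{|\xi|\le1/r\}$. Both parts are real and smooth. Put
$$Z_{i,s,y}=X_{i,s,y}-\nabla(\rho_yw^+)=\rho_y\nabla w^--w^+\otimes\nabla\rho_y.$$
Then
$$\int\|Z_{i,s,y}\|_2^2\,dy\le2\|\nabla w^-\|_2^2+Cr^{-2}\|w^+\|_2^2\le C\int\frac{|\xi|}{r}\,|\hat w(\xi)|^2d\xi.$$
Moreover,
$$\sum_i|\hat w_{i,s}|^2=e^{-2s|\xi|^2}|\widehat{\nabla v}|^2,\qquad\int_0^\infty\frac{|\xi|}{N\sqrt s}\,e^{-2s|\xi|^2}ds=\frac{\sqrt{\pi/2}}{N}.$$
Together with Lemma 2.2, this yields
$$\sum_i\int_0^\infty\!\!\int\|Z_{i,s,y}\|_2^2\,dy\,ds\le\frac CN\|\nabla v\|_2^2,\qquad\sum_i\int_0^\infty\!\!\int\|X_{i,s,y}\|_2^2\,dy\,ds=\frac12\|\nabla v\|_2^2.\tag{2.7}$$

Finally, fix $i,s,y$ and drop the indices. The form $a=a_s(y)$ has constant coefficients, and $X-Z$ is the gradient of a smooth compactly supported function. Plancherel's theorem and (2.1) give $\int a[X-Z,X-Z]\,dt\ge0$. Since
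$$a[X,X]=a[X-Z,X-Z]+2a[X,Z]-a[Z,Z],$$
it follows that
$$\int a[X,X]\,dt\ge-K_2\big(2\|X\|_2\|Z\|_2+\|Z\|_2^2\big).$$
Sum over $i$ and integrate in $y$ and $s$. By (2.7) and the Cauchy–Schwarz inequality, $T\ge-CK_2N^{-1/2}\|\nabla v\|_2^2$. Combined with (2.6), this proves (2.4). □

**Corollary 2.4** *Let $q\le p$. Let $v_k$ be supported in a fixed bounded set, converge to zero in the Lipschitz sense, and satisfy $[v_k]_{p,q}\to0$. Then*
$$\liminf_k\int\big(g(\nabla v_k)-g(0)\big)dt\ge0$$
*for every rank-one convex $g:\mathbb M\to\mathbb R$. If also $q\le2$, then $\|\nabla v_k\|_2\to0$.*

*Proof* By (2.2), $[v_k]_{q,q}\to0$. Lemma 2.2 shows that $H_q(v_k)\to0$ and that $H_2(v_k)$ and $H_\infty(v_k)$ are bounded.

If $q\le2$, interpolation between the exponents $q$ and $\infty$ gives $H_2(v_k)\to0$, which is the last assertion.

For every $q$ we obtain $H_3(v_k)\to0$, interpolating between $q$ and $\infty$ if $q\le3$, and between $2$ and $q$ otherwise. For smooth $g$, let first $k\to\infty$ and then $N\to\infty$ in (2.4). The general case follows by mollifying $g$, because the supports and the gradients are uniformly bounded. □

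**Remark 2.5** Suppose that $g\in C^3$ and that $g-c|\cdot|^2$ is rank-one convex for some $c>0$. Apply (2.4) to this difference and use $H_3^3\le H_\infty H_2^2$. It follows that for each $L$ there is $\varepsilon>0$ such that
$$\int\big(g(\nabla v)-g(0)\big)dt\ge\frac c2\|\nabla v\|_2^2$$
for all compactly supported $v$ with $|\nabla v|\le L$ and $\|v\|_\infty+[v]_{\infty,\infty}\le\varepsilon$. Thus, under a given Lipschitz bound, test functions that disprove the quasiconvexity of $g$ at zero have Zygmund norms bounded away from zero.

## 3 Relaxation

Let $\Omega\subset\mathbb R^n$ be nonempty, bounded and open. Let $\Gamma\subset\partial\Omega$, possibly empty, and let $\varphi:\Gamma\to\mathbb R^m$. Denote by $E(\varphi)$ the set of Lipschitz functions $x:\overline\Omega\to\mathbb R^m$ equal to $\varphi$ on $\Gamma$.

From now on $f:\overline\Omega\times\mathbb R^m\times\mathbb M\to\mathbb R$ is continuous, and $f(t,x,\cdot)$ is bounded below locally uniformly in $(t,x)$. We consider the problem
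$$J_f(x)\to\inf,\qquad x\in E(\varphi).\tag{P}$$
Some statements also require the growth condition of [1]:
$$f(t,x,\zeta)/|\zeta|\to\infty\quad\text{as }|\zeta|\to\infty,\ \text{locally uniformly in }(t,x).\tag{3.1}$$

**Definition 3.1** *A sequence $x_k$ is $(p,q)$-convergent to $x$ if it converges to $x$ in the Lipschitz sense and $[x_k-x]_{p,q;\Omega}\to0$.*

**Remark 3.2** Only the differences $x_k-x$ are measured, so $x$ need not belong to $B^1_{p,q}$. Lipschitz convergence is sequential convergence in the weak\* topology of the space of Lipschitz functions on $\overline\Omega$. Hence $(p,q)$-convergence is sequential convergence in the topology $\tau_{p,q}$ generated by that topology and the pseudometric $\min\{1,[x-y]_{p,q;\Omega}\}$.

We recall the envelopes. A continuous function $g$ is *quasiconvex* if $\int(g(A+\nabla\psi)-g(A))dt\ge0$ for all $A\in\mathbb M$ and all compactly supported Lipschitz $\psi$. The greatest quasiconvex and rank-one convex minorants of $g$ are denoted by $Qg$ and $Rg$.

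A *laminate of order zero* is a Dirac mass. A *laminate of order at most $l+1$* is a convex combination of two laminates of order at most $l$ whose barycenters differ by a matrix of rank at most one. For continuous $g$ bounded below, the formulas of Dacorogna and of Kohn and Strang [6, Chapter 6] state that
$$Qg(A)=\inf\Big\{\int_{(0,1)^n}g(A+\nabla\psi)\,dt:\ \psi\in C_c^\infty((0,1)^n;\mathbb R^m)\Big\},\tag{3.2}$$
$$Rg(A)=\inf\Big\{\int g\,d\nu:\ \nu\text{ is a laminate of finite order with barycenter }A\Big\}.\tag{3.3}$$
In particular, $Qf$ and $Rf$ are locally bounded infima of continuous functions of $(t,x,A)$, and so they are Borel. If $\min\{m,n\}=1$, both equal $f^{**}$.

**Theorem 3.3** *Let $1\le p,q\le\infty$, and define $f_{p,q}$ by (1.1). For every $x\in E(\varphi)$,*
$$\inf\Big\{\liminf_kJ_f(x_k):\ x_k\in E(\varphi)\text{ is }(p,q)\text{-convergent to }x\Big\}=J_{f_{p,q}}(x).\tag{3.4}$$
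*If $q\le\min\{p,2\}$, then $J_f(x_k)\to J_f(x)$ along every such sequence. If $\min\{m,n\}=1$ and (3.1) holds, then there is such a sequence with $J_f(x_k)\to J_{f_{p,q}}(x)$.*

We do not assert that the infimum is attained in the remaining cases. The upper bound in (3.4) requires two lemmas. The first is a smooth variant of the martingale constructions mentioned in the introduction.

**Lemma 3.4** *Let $q>2$, $0<\lambda<1$ and $\varepsilon>0$. There is a smooth $1$-periodic function $w:\mathbb R\to\mathbb R$ such that $\theta=\lambda+w'$ takes values in $(0,1)$ and*
$$\int_0^1\theta(1-\theta)\,dt\le\varepsilon,\qquad\|w\|_\infty+[w]_{\infty,q}\le\varepsilon.$$

*Proof* We may assume that $q<\infty$. Fix $\beta\in(1/q,1/2)$ and an integer $K\ge2$, and put $\delta=K^{-\beta}$. Start with $w_0=0$. Given a smooth $1$-periodic $w_l$ with $\theta_l=\lambda+w_l'\in(0,1)$, put
$$\sigma_l=\theta_l(1-\theta_l),\qquad e_l=\int_0^1\sigma_l\,dt=\lambda-\int_0^1\theta_l^2\,dt.$$
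For a large integer $N$, define
$$w_{l+1}=w_l+z_N,\qquad z_N(t)=\delta\,\sigma_l(t)\frac{\sin2\pi Nt}{2\pi N}.$$
Then $\theta_{l+1}=\theta_l+\delta\sigma_l\cos2\pi Nt+O(1/N)$ uniformly. The functions $\theta_l\pm\delta\sigma_l$ take values in a compact subset of $(0,1)$, so $0<\theta_{l+1}<1$ for large $N$. By the Riemann–Lebesgue lemma,
$$\lim_Ne_{l+1}=e_l-\frac{\delta^2}2\int_0^1\sigma_l^2\,dt\le e_l-\frac{\delta^2}2e_l^2.$$
Since $\sigma_l\le\frac14$, condition (2.3) holds for large $N$ with $p=\infty$ and $\kappa=2\delta$. By Lemma 2.1 b), we can fix $N$ so that
$$e_{l+1}\le e_l-\frac{\delta^2}4e_l^2,\qquad\|z_N\|_\infty\le K^{-2},\qquad[w_{l+1}]_{\infty,q}^q\le[w_l]_{\infty,q}^q+(21\delta)^q.$$
The first inequality implies $1/e_{l+1}\ge1/e_l+\delta^2/4$. After $K$ steps,
$$e_K\le4K^{2\beta-1},\qquad\|w_K\|_\infty\le K^{-1},\qquad[w_K]_{\infty,q}\le21K^{1/q-\beta}.$$
Take $w=w_K$ with $K$ large. □

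The *law* of a function on a bounded open set $O$ is the image under that function of normalized Lebesgue measure on $O$. For compactly supported probability measures on $\mathbb M$, put
$$S(\nu)=\max_{\zeta\in\operatorname{supp}\nu}|\zeta|,\qquad\varrho(\nu,\nu')=\sup\Big\{\int g\,d(\nu-\nu'):\ g\text{ is }1\text{-Lipschitz}\Big\}.$$
On measures supported in a fixed ball, $\varrho$ metrizes weak\* convergence.

We call a measure $\nu$ with barycenter $A$ *$(p,q)$-realizable on $O$* if for every $\varepsilon>0$ there is $v\in C_c^\infty(O;\mathbb R^m)$ such that
$$\|v\|_\infty+[v]_{p,q}\le\varepsilon,\qquad|A+\nabla v|\le S(\nu)+\varepsilon,\qquad\varrho\big(\nu,\operatorname{law}_O(A+\nabla v)\big)\le\varepsilon.\tag{3.5}$$
All cubes below are open and have sides parallel to the axes.

**Lemma 3.5** a) *If $q>2$, every laminate of finite order is $(p,q)$-realizable on every nonempty bounded open set.*

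b) *If $q>p$, then for $A\in\mathbb M$ and $\psi\in C_c^\infty((0,1)^n;\mathbb R^m)$ the law of $A+\nabla\psi$ on $(0,1)^n$ is $(p,q)$-realizable on every cube. So is every laminate of finite order.*

*Proof* a) By (2.2) we may take $p=\infty$. We use induction on the order. For a Dirac mass take $v=0$.

Let $\nu=\lambda\nu_1+(1-\lambda)\nu_0$ with $0<\lambda<1$, where the assertion holds for $\nu_0$ and $\nu_1$. Their barycenters satisfy $A_1-A_0=b\otimes e$ for some $b$ and some unit vector $e$.

Fix $\eta\in(0,\frac12)$. Choose an open set $O'\Subset O$ with $|O\setminus O'|<\eta|O|$, and $\chi\in C_c^\infty(O)$ with $0\le\chi\le1$ and $\chi=1$ on $O'$. Let $w_k$ and $\theta_k$ be given by Lemma 3.4 with $\varepsilon=1/k$, and put
$$v_k(t)=\chi(t)\,w_k(e\cdot t)\,b.$$
By Lemma 2.1 c), $\|v_k\|_\infty+[v_k]_{\infty,q}\to0$. Also, uniformly in $t$,
$$A+\nabla v_k=A_0+\big(\lambda+\chi(t)w_k'(e\cdot t)\big)(A_1-A_0)+o(1).$$
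The coefficient of $A_1-A_0$ lies in $[0,1]$, so $|A+\nabla v_k|\le S(\nu)+o(1)$.

Consider the disjoint open sets
$$O_i=\{t\in O':|\theta_k(e\cdot t)-i|<\eta\},\qquad i=0,1.$$
On $O_i$ we have $|A+\nabla v_k-A_i|\le\eta|b|$. The functions $\theta_k(e\cdot t)$ tend weakly\* to $\lambda$, and their distance from $\{0,1\}$ tends to zero in $L_1(O)$. Hence $|O_1|\to\lambda|O'|$ and $|O_0|\to(1-\lambda)|O'|$.

Fix a sufficiently large $k$. Choose $z_i\in C_c^\infty(O_i;\mathbb R^m)$ satisfying (3.5) for $\nu_i$ on $O_i$ with $\varepsilon=\eta$. On $O_i$, the function $v=v_k+z_0+z_1$ satisfies
$$|(A+\nabla v)-(A_i+\nabla z_i)|\le\eta|b|,$$
and elsewhere $\nabla v=\nabla v_k$. Thus $v$ satisfies (3.5) for $\nu$ with $\varepsilon=C\eta$, where $C$ depends only on $\nu$. This completes the induction.

b) We may assume that $q<\infty$ and $O=(0,\ell)^n$. Extend $\psi$ periodically, and divide $O$ into $K=k^n$ equal cubes $O_1,\dots,O_K$. When $N\ell/k$ is an integer, the function
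$$z_{i,N}(t)=N^{-1}\psi(Nt)\,\mathbf 1_{O_i}(t)$$
belongs to $C_c^\infty(O_i;\mathbb R^m)$. Its gradient has the same law on $O_i$ as $\nabla\psi$ has on the unit cube. It satisfies (2.3) with $\kappa=CK^{-1/p}$, where $C$ does not depend on $K$, $i$ or $N$.

By Lemma 2.1 b), we can choose $N_1,\dots,N_K$ successively so that $v=\sum_iz_{i,N_i}$ satisfies
$$\|v\|_\infty\le K^{-1},\qquad[v]_{p,q}^q\le K(11\kappa)^q=(11C)^qK^{1-q/p}.$$
The function $A+\nabla v$ has exactly the required law and takes values in its support. Since $q>p$, (3.5) holds for large $K$.

For a laminate of finite order, first apply a) on the unit cube with exponents $(\infty,\infty)$. Then use the resulting function as $\psi$. □

*Proof of Theorem 3.3* We begin with the lower bound. Let $x_k$ be $(p,q)$-convergent to $x$, and put $v_k=x_k-x$. Pass to a subsequence along which $J_f(x_k)$ tends to its lower limit.

By the fundamental theorem on Young measures [17, Section 3], after a further extraction there is a measurable family of probability measures $\mu_t$, supported in a fixed ball, such that
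$$\int_\Omega\Psi(t,\nabla v_k)\,dt\to\int_\Omega\!\int\Psi(t,\zeta)\,d\mu_t(\zeta)\,dt$$
for every Carathéodory function $\Psi$ that is bounded on bounded sets. Since $x_k\to x$ uniformly,
$$\lim_kJ_f(x_k)=\int_\Omega\!\int f(t,x(t),\nabla x(t)+\zeta)\,d\mu_t(\zeta)\,dt.\tag{3.6}$$

Let $B\subset\Omega$ be a ball and let $\chi\in C_c^\infty(B)$, $0\le\chi\le1$. Then $\nabla(\chi v_k)-\chi\nabla v_k\to0$ uniformly, and $[\chi v_k]_{p,q}\to0$ by Lemma 2.1 c).

If $q\le\min\{p,2\}$, Corollary 2.4 gives $\chi\nabla v_k\to0$ in $L_2$. This argument applies to the whole original sequence. Therefore $\nabla x_k\to\nabla x$ in measure, $\mu_t=\delta_0$ a.e., and $J_f(x_k)\to J_f(x)$.

Otherwise, let $\mathcal G$ be the class of finite rank-one convex functions if $2<q\le p$, and the class of quasiconvex functions if $q>p$. For $g\in\mathcal G$,
$$\int_B\!\int\big(g(\chi(t)\zeta)-g(0)\big)d\mu_t(\zeta)\,dt=\lim_k\int\big(g(\nabla(\chi v_k))-g(0)\big)dt\ge0.$$
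The inequality follows from Corollary 2.4 in the first case and from the definition of quasiconvexity in the second. Let $\chi\to1$ pointwise in $B$. As $B$ is arbitrary,
$$\int g\,d\mu_t\ge g(0)\quad\text{for a.e. }t.\tag{3.7}$$
The class $\mathcal G$ is separable for locally uniform convergence, so the exceptional set can be chosen independently of $g$. We may therefore take $g=f_{p,q}(t,x(t),\nabla x(t)+\cdot)$ in (3.7). Since $f\ge f_{p,q}$, formula (3.6) gives $\lim J_f(x_k)\ge J_{f_{p,q}}(x)$.

We turn to the upper bound. For $q\le\min\{p,2\}$ the constant sequence suffices, so assume that $q>\min\{p,2\}$. Fix $\varepsilon>0$ and put $F(t)=f_{p,q}(t,x(t),\nabla x(t))$.

Let $t_0$ be a Lebesgue point of $F$ and $\nabla x$, and put $A=\nabla x(t_0)$. By (3.2), (3.3) and Lemma 3.5, there is a measure $\nu$ with barycenter $A$, $(p,q)$-realizable on every cube, such that
$$\int f(t_0,x(t_0),\zeta)\,d\nu(\zeta)<F(t_0)+\varepsilon.\tag{3.8}$$
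On every sufficiently small cube $O$ centered at $t_0$, the mean values of $|F(t)-F(t_0)|$ and of
$$\max_{|\zeta|\le S(\nu)+1}\big|f(t,x(t),\nabla x(t)-A+\zeta)-f(t_0,x(t_0),\zeta)\big|$$
are less than $\varepsilon$. Let $v_k^O$ satisfy (3.5) on $O$ with accuracy $1/k$. Then
$$\limsup_k\int_Of(t,x+v_k^O,\nabla x+\nabla v_k^O)\,dt\le\int_OF\,dt+3\varepsilon|O|.$$

By Vitali's covering theorem, we can choose finitely many disjoint cubes of this kind in $\Omega$ so that the integral of $|f(t,x,\nabla x)-F|$ over the rest of $\Omega$ is less than $\varepsilon$. The sequence $x_k^\varepsilon=x+\sum_Ov_k^O$ lies in $E(\varphi)$, is $(p,q)$-convergent to $x$, and satisfies
$$\limsup_kJ_f(x_k^\varepsilon)\le J_{f_{p,q}}(x)+(3|\Omega|+1)\varepsilon.$$
This proves (3.4).

Finally, let $\min\{m,n\}=1$ and assume (3.1). Every finitely supported probability measure is now a laminate of finite order. We use the uniform spannability theorem [1, Theorem 2.5]: if $(t,x,A)$ ranges over a compact set, there is one radius $r_0$ such that
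$$f^{**}(t,x,A)=\int f(t,x,\zeta)\,d\nu(\zeta)$$
for some finitely supported probability measure $\nu$ with barycenter $A$ and $S(\nu)\le r_0$.

By Lemma 3.5, these measures can be used in (3.8). Then $|\nabla(x_k^\varepsilon-x)|\le r_0+1+\|\nabla x\|_\infty$ for all $k$ and $\varepsilon$. A suitable diagonal sequence is therefore $(p,q)$-convergent to $x$, and its energies tend to $J_{f_{p,q}}(x)$. □

**Corollary 3.6** *Let $2<q\le p\le\infty$, and let $g:\mathbb M\to\mathbb R$ be continuous and bounded below. The functional $\int_\Omega g(\nabla x)\,dt$ is lower semicontinuous along all $(p,q)$-convergent sequences if and only if $g$ is rank-one convex.*

*Proof* By Theorem 3.3 with $\Gamma=\emptyset$, lower semicontinuity is equivalent to $J_g=J_{Rg}$. Testing with affine functions shows that this is equivalent to $g=Rg$. □

A compactly supported probability measure $\nu$ with barycenter $A$ is a *laminate* if $\int g\,d\nu\ge g(A)$ for every rank-one convex $g:\mathbb M\to\mathbb R$.

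**Corollary 3.7** *Let $2<q\le p\le\infty$. A compactly supported probability measure $\nu$ with barycenter $A$ is a laminate if and only if it is the weak\* limit of the laws of $\nabla x_k$ on $\Omega$, for some sequence $x_k$ that is $(p,q)$-convergent to $t\mapsto At$.*

*Proof* Given such a sequence, apply (3.7) to $g(A+\cdot)$ and integrate over $\Omega$. This gives $\int g\,d\nu\ge g(A)$ for every rank-one convex $g$.

Conversely, a laminate supported in an open ball is a weak\* limit of laminates $\nu_k$ of finite order which have the same barycenter and are supported in that ball [9, Theorem 2.1]. By Lemma 3.5 a), choose $v_k$ satisfying (3.5) for $\nu_k$ on $\Omega$ with $\varepsilon=1/k$. The sequence $x_k(t)=At+v_k(t)$ has the required properties. □

**Remark 3.8** Other orders of smoothness give nothing further. For $0<\alpha<2$, the seminorm of $B^\alpha_{p,q}$ is obtained by replacing $d_j$ with $2^{j(\alpha-1)}d_j$. If $\alpha<1$, its convergence to zero follows from Lipschitz convergence, since $d_j(v)\le C\min\{L,2^j\|v\|_\infty\}$ for $L$-Lipschitz $v$. If $\alpha>1$, it controls $[v]_{p,1;\Omega}$, and the first line of (1.1) applies.

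## 4 Convergent Minimizing Sequences and Nonexistence of a Strongest Topology

We now apply Theorem 3.3 to minimizing sequences. The first result gives the exact range in which [1, Corollary 3.6] can be strengthened.

**Theorem 4.1** *Let $\min\{m,n\}=1$ and assume (3.1). Suppose that $x_0$ minimizes $J_{f^{**}}$ on $E(\varphi)$ but does not solve (P). Then (P) has a minimizing sequence that is $(p,q)$-convergent to $x_0$ if and only if $q>\min\{p,2\}$.*

*Proof* If $q>\min\{p,2\}$, Theorem 3.3 provides a sequence that is $(p,q)$-convergent to $x_0$ and satisfies $J_f(x_k)\to J_{f^{**}}(x_0)\le\inf(\mathrm P)$. Otherwise $J_f(x_k)\to J_f(x_0)>\inf(\mathrm P)$ along every such sequence. □

If $n=1$ and $x_0$ minimizes $J_{f^{**}}$ among absolutely continuous functions, as in [1, Theorems 4.3 and 4.4], the same sequence is minimizing in that wider class.

For vector functions, Theorem 2.3 produces a further obstruction. The matrices used below come from the variants of Šverák's example due to James and Milton; see [17, 18]. Put
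$$M(a,b,c)=\begin{pmatrix}a&0\\0&b\\c&c\end{pmatrix},\qquad A=M(\tfrac13,\tfrac13,\tfrac13),$$
$$\mathcal K=\{M(a,b,c):\ a,b,c\in\{0,1\},\ abc=0\}.$$

**Theorem 4.2** *Let $\Omega=(0,1)^2$, $m=3$, $\Gamma=\partial\Omega$, $\varphi=0$, and*
$$f(x,\zeta)=|x|^2+\prod_{B\in\mathcal K}|A+\zeta-B|^2.$$
*Then (P) has a $(p,q)$-convergent minimizing sequence if and only if $q>p$. In particular, it has Lipschitz convergent minimizing sequences, and none of them converges in the Zygmund norm.*

*Proof* Let $\alpha$ be the $1$-periodic function equal to $1$ on $(0,\frac13)$ and to $0$ on $[\frac13,1]$. Let $\gamma$ be a periodic primitive of $\alpha-\frac13$, and put
$$y(t)=\big(\gamma(t_1),\ \gamma(t_2),\ \gamma(t_1+t_2+\tfrac13)\big).$$
If $\alpha(t_1)=\alpha(t_2)=1$, then $\alpha(t_1+t_2+\frac13)=0$. Hence $A+\nabla y\in\mathcal K$ a.e.

Take $\chi_k\in C_c^\infty(\Omega)$ with $0\le\chi_k\le1$ and $|\nabla\chi_k|\le Ck$, equal to $1$ outside a subset of $\Omega$ of measure $O(1/k)$. The functions $\chi_k(t)y(kt)/k$ converge to zero in the Lipschitz sense, and their energies tend to zero. Mollifying at sufficiently small scales gives $\psi_k\in C_c^\infty(\Omega;\mathbb R^3)$ with the same properties. Thus $\inf(\mathrm P)=0$.

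If $q>p$, use Lemma 3.5 b) to realize the law of $\nabla\psi_k$ with accuracy $1/k$. The resulting sequence is minimizing and $(p,q)$-convergent to zero.

Now let $q\le p$, and suppose that a minimizing sequence is $(p,q)$-convergent. By (3.6), its limit is zero and $A+\operatorname{supp}\mu_t\subset\mathcal K$ for a.e. $t$. Inequality (3.7) holds for all rank-one convex $g$, including when $q\le2$, where $\mu_t=\delta_0$.

Write $P\zeta=M(a,b,c)$ for the orthogonal projection onto the range of $M$. Šverák [7] proved that for every $\varepsilon>0$ there is $\kappa>0$ such that
$$h(\zeta)=-abc+\varepsilon\big(|\zeta|^2+|\zeta|^4\big)+\kappa|\zeta-P\zeta|^2$$
is rank-one convex. Applying (3.7) to $g(\zeta)=h(-A-\zeta)$, we get
$$\frac1{27}\le h(-A)\le\max_{B\in\mathcal K}h(-B)=\varepsilon\max_{B\in\mathcal K}\big(|B|^2+|B|^4\big).$$
This is false for small $\varepsilon$. □

We finish with the question raised in the introduction. The set of points $(1/p,1/q)$ with $q>\min\{p,2\}$ is not convex, and interpolation turns this fact into the following result.

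**Theorem 4.3** *Let $\min\{m,n\}=1$, assume (3.1), and suppose that $J_{f^{**}}\ne J_f$ on $E(\varphi)$. Minimizing $J_{f^{**}}$ is a relaxation of (P) in each of the topologies $\tau_{1,3/2}$ and $\tau_{\infty,3}$, but in no topology stronger than both. Consequently, there is no strongest topology on $E(\varphi)$ in which it is a relaxation.*

*Proof* Both pairs of exponents satisfy $q>\min\{p,2\}$, so the first assertion follows from Theorem 3.3.

The inequality $\|\Delta_h^2v\|_2^2\le\|\Delta_h^2v\|_1\|\Delta_h^2v\|_\infty$ and Hölder's inequality for series give
$$[v]_{2,2;\Omega}^2\le[v]_{1,3/2;\Omega}\,[v]_{\infty,3;\Omega}.$$
A sequence that converges to $x$ in a topology stronger than both is therefore $(2,2)$-convergent. By Theorem 3.3 it satisfies $J_f(x_k)\to J_f(x)$. Hence no such sequence recovers the value $J_{f^{**}}(x)$ at a point where $J_{f^{**}}(x)<J_f(x)$. □

## References

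[1] Hüsseinov, F.: Relaxation and nonoccurrence of the Lavrentiev phenomenon for nonconvex problems. *Acta Math. Sin. (Engl. Ser.)*, **29**, 1185–1198 (2013)

[2] Ekeland, I., Temam, R.: Convex Analysis and Variational Problems, North-Holland, Amsterdam, 1976

[3] Marcellini, P., Sbordone, C.: Semicontinuity problems in the calculus of variations. *Nonlinear Anal.*, **4**, 241–257 (1980)

[4] Bertin, T., Huguet, P.: Relaxation of non-convex integral functionals in the multidimensional scalar case. arXiv:2510.07085

[5] Morrey, C. B.: Quasi-convexity and the lower semicontinuity of multiple integrals. *Pacific J. Math.*, **2**, 25–53 (1952)

[6] Dacorogna, B.: Direct Methods in the Calculus of Variations, 2nd ed., Springer, New York, 2008

[7] Šverák, V.: Rank-one convexity does not imply quasiconvexity. *Proc. Roy. Soc. Edinburgh Sect. A*, **120**, 185–189 (1992)

[8] Pedregal, P.: Laminates and microstructure. *European J. Appl. Math.*, **4**, 121–149 (1993)

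[9] Müller, S., Šverák, V.: Convex integration for Lipschitz mappings and counterexamples to regularity. *Ann. of Math.*, **157**, 715–742 (2003)

[10] Müller, S.: Rank-one convexity implies quasiconvexity on diagonal matrices. *Internat. Math. Res. Notices*, no. 20, 1087–1095 (1999)

[11] Kristensen, J., Taheri, A.: Partial regularity of strong local minimizers in the multi-dimensional calculus of variations. *Arch. Ration. Mech. Anal.*, **170**, 63–89 (2003)

[12] Tartar, L.: H-measures, a new approach for studying homogenisation, oscillations and concentration effects in partial differential equations. *Proc. Roy. Soc. Edinburgh Sect. A*, **115**, 193–230 (1990)

[13] Volberg, A., Nazarov, F.: Heating of the Ahlfors–Beurling operator, and estimates of its norm. *St. Petersburg Math. J.*, **15**, 563–573 (2004)

[14] Campos Cordero, J., Kalayanamit, P., Kristensen, J.: Growth conditions and quasiconvexity. arXiv:2612.48246

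[15] Kahane, J.-P.: Trois notes sur les ensembles parfaits linéaires. *Enseign. Math.*, **15**, 185–192 (1969)

[16] Mykhaylyuk, V., Popov, M., Randrianantoanina, B., Schechtman, G.: Narrow and $\ell_2$-strictly singular operators from $L_p$. arXiv:1211.4854

[17] Müller, S.: Variational models for microstructure and phase transitions. In: Calculus of Variations and Geometric Evolution Problems, Lecture Notes in Math. 1713, Springer, Berlin, 1999, 85–210

[18] Milton, G. W.: The Theory of Composites, Cambridge University Press, Cambridge, 2002
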